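# Conservative estimation and strong control of false discovery rates: a common near-optimum for symmetric monotone rules

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund showed, for one family of estimates, that conservative estimation of the false discovery rate (FDR) leads to strong control. They suggested that a limit of this family might be the least conservative thresholding procedure. We study all estimates and thresholding procedures that are symmetric and monotone in the $p$-values and valid under independence, and we bound them on every data set by one explicit statistic. Suppose that the $h$ largest $p$-values are rounded up to 1 and that at least $h$ hypotheses are rejected. Then no bounded conservative estimate, and no procedure with strong control, improves on this statistic by more than $O\{(\log h/h)^{1/2}\}$ on the FDR scale. The error does not depend on the number of tests, and for procedures its order is optimal. Under these conditions every conservative estimate gives approximate strong control, and a single procedure is nearly uniformly most powerful. Without the rounding, the bound on procedures holds once the level is multiplied by 4, and 4 is best possible. For rules that ignore the exact values of $p$-values above a fixed point, we also find the largest asymptotic number of discoveries under weak dependence. The suggested optimality holds when the limiting distribution of the $p$-values is strictly concave, and it fails in general.

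*Keywords*: Ballot theorem; Multiple comparisons; Null proportion; Simultaneous inference; Uniformly most powerful procedure; Weak dependence

## 1. Introduction

Consider $m$ hypotheses with $p$-values $p=(p_1,\ldots,p_m)$, of which $m_0$ are true null hypotheses. Write

$$R(t)=\#\{i:p_i\le t\},\qquad V(t)=\#\{\text{null } i:p_i\le t\},\qquad W(t)=m-R(t).$$

The false discovery proportion (FDP) of a set of rejections is the fraction that are true null hypotheses, taken as 0 for the empty set. Its expectation is the FDR of Benjamini and Hochberg (1995), whose step-up rule we call the BH procedure.

One can fix a threshold $t$ and estimate $\mathrm{FDR}(t)=E[V(t)/\{R(t)\vee1\}]$ with non-negative bias. Alternatively one can fix a level $\alpha$ and choose the threshold so that the FDR is at most $\alpha$. Storey *et al.* (2004), henceforth STS, linked these tasks through the estimate of Storey (2002),

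$$\widehat{\mathrm{FDR}}_\lambda(t)=\frac{W(\lambda)}{1-\lambda}\,\frac{t}{R(t)\vee1}.\tag{1}$$

It is conservative for each fixed $t$. After a small adjustment, thresholding it gives strong control. Under weak dependence it is asymptotically conservative for all $t$ bounded away from 0 at once.

Two questions remain. First, do these links come from the special form of estimate (1), or from the goals themselves? Second, how much better could another method be? After their corollary 2, STS conjectured that the least conservative thresholding procedure is a limit of their family. Many adaptive procedures have since been proposed, so an answer needs a bound that does not depend on how a procedure is constructed.

We answer both questions for rules that treat the hypotheses symmetrically and respond monotonically to the $p$-values. Theorem 1 turns validity under independence, which is a statement about expectations, into an inequality at every point of $[0,1]^m$. The inequality compares the rule, applied after the $h$ largest $p$-values are rounded up to 1, with a sharpened form $\Psi$ of estimate (1). It applies to bounded estimates and to procedures, when there are at least $h$ rejections. Theorem 2 shows that $\Psi$ is nearly conservative at all such thresholds simultaneously. Estimation, control and simultaneous inference therefore have the same optimum, up to an error that vanishes as $h$ grows. Theorems 3 and 4 show that the bounds on procedures are sharp, and theorem 5 settles the conjecture within this class.

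The idea of the proof is to start from a data set and to build an independent model around it. With high probability the model produces $p$-values that are at least as significant as the data, while hiding as many false discoveries as possible. A monotone rule that is too liberal on the data is then invalid in the model.

Earlier optimality results take other forms. Finner *et al.* (2009) found an asymptotically optimal rejection curve for stepwise tests with fixed critical values, by comparison with models whose non-null $p$-values are 0. Our construction develops that device. The closest work is that of Gao and Roquain (2026). They minimized Storey's estimate of the null proportion over $\lambda$, proved finite sample control, and showed optimality among plug-in BH procedures whose estimates concentrate. Our bound does not assume a plug-in form or a sampling model for the data.

Sun and Cai (2007), Heller and Rosset (2021) and Nie and Wu (2023) optimized power in a two-group model. The last two papers show that the optimal rule can gamble between very many and very few rejections, which is one reason why some restriction on the rules is needed. Rosset *et al.* (2022) computed optimal procedures with strong control for small $m$. Uniform improvements of particular procedures were given by Solari and Goeman (2017), Ignatiadis *et al.* (2026) and Goeman (2026). Sun and Wang (2026) described complete classes for $e$-values.

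The ingredients of $\Psi$ are known. Bounds on the null proportion that optimize over $\lambda$ appear in Genovese and Wasserman (2004) and Meinshausen and Rice (2006). Running maxima of lower bounds on true discoveries appear in Meinshausen (2006), Blanchard *et al.* (2020) and Goeman *et al.* (2021). Theorem 2 is a simple envelope of the kind studied by Katsevich and Ramdas (2020) and Meah *et al.* (2024). Our contribution is the converse, together with its sharpness and its consequences.

Section 2 states the results, and Section 3 gives examples on the role of the assumptions. The finite sample proofs are in Section 4 and the large sample proofs in Section 5.

## 2. Procedures proposed and main results

### 2.1. Monotone estimates and procedures

A *configuration* is a model in which the null $p$-values are independent and uniform and the other $p$-values are arbitrary constants. By conditioning, validity in all configurations is the same as validity whenever the null $p$-values are independent, uniform and independent of the rest.

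A *monotone estimate* is a non-negative measurable function $\phi_t(p)$ that is symmetric in the $p_i$ and non-decreasing in each of them. It is *conservative* if $E[\phi_t]\ge\mathrm{FDR}(t)$ in every configuration.

A *monotone procedure* rejects the $k(p)$ smallest $p$-values, with ties broken by index, where $k$ is measurable, symmetric and non-increasing in each $p_i$. It has *strong control* at level $\alpha$ if its FDR is at most $\alpha$ in every configuration. Examples are the BH procedure, the finite sample procedure of STS, the two-stage procedure of Benjamini *et al.* (2006) and the min-Storey procedure of Gao and Roquain (2026).

Fix an integer $h$ with $2\le h\le m$, and put

$$\eta=(\log h/h)^{1/2}.$$

Let $p^{[h]}$ be $p$ with its $h$ largest entries replaced by 1. This rounding often has no effect. It leaves the BH procedure unchanged if $W(\alpha)\ge h$, and the finite sample procedure of STS unchanged if $W(\lambda)\ge h$.

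Define

$$M=\inf_{0\le\lambda<1}\frac{W(\lambda)\vee h}{1-\lambda},\qquad \hat S(t)=\max_{0\le u\le t}\{R(u)-Mu\},\tag{2}$$

$$\tilde R(t)=Mt+\hat S(t),\qquad \Psi(t)=\frac{Mt}{\tilde R(t)},\tag{3}$$

with $0/0=0$. Here $M\in[h,m]$ estimates $m_0$, and $\hat S(t)$ estimates the number of true discoveries below $t$. Since $\tilde R(t)\ge R(t)$, we have $\Psi(t)\le\widehat{\mathrm{FDR}}_\lambda(t)$ whenever $W(\lambda)\ge h$ and $R(t)\ge1$.

For $a\ge0$ let $\hat t_a=\max\{t\in[0,1]:\Psi(t)\le a\}$. The procedure that we propose rejects the

$$\hat k_a=m\wedge\lfloor\tilde R(\hat t_a)\rfloor$$

smallest $p$-values if this number is at least $h$. Otherwise, or if $a<0$, we set $\hat k_a=0$.

### 2.2. $\Psi$ bounds every monotone estimate and procedure

**Theorem 1.** Let $p\in[0,1]^m$ be arbitrary.

(a) If $\phi_t$ is a conservative monotone estimate with values in $[0,B]$, and $\tilde R(t)\ge h$, then

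$$\phi_t(p^{[h]})\ge\Psi(t)-5\eta-2B/h.$$

(b) If $k$ is a monotone procedure with strong control at level $\alpha$, and $k(p^{[h]})\ge h$, then there is a $t$ such that

$$\tilde R(t)\ge k(p^{[h]})\qquad\text{and}\qquad\Psi(t)\le\alpha+5\eta.$$

The error terms do not involve $m$, so the theorem covers sparse and dense problems alike.

### 2.3. The goals of estimation and control coincide

Say that the null $p$-values are *$D$-separable* if they satisfy $\Pr(p_i\le t)\le t$ and can be divided into $D$ classes, each consisting of independent variables. Different classes may depend arbitrarily on each other and on the non-null $p$-values. Independence corresponds to $D=1$. Independent blocks of size at most $D$ are $D$-separable.

Let $V_k$ be the number of true null hypotheses among the $k$ smallest $p$-values.

**Theorem 2.** If the null $p$-values are $D$-separable, then

$$E\Big[\sup_{t,k}\{V_k/k-\Psi(t)\}_+\Big]\le4(D/h)^{1/2}.$$

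The supremum is over all $t$ and all integers $k$ with $R(t)\vee h\le k\le\tilde R(t)\wedge m$, and is 0 if there are none.

In particular, the estimate that equals $\Psi(t)+4h^{-1/2}$ when $R(t)\ge h$, and $1+4h^{-1/2}$ otherwise, is monotone and conservative. Theorem 1(a) shows that it is nearly the smallest bounded estimate with these properties.

**Corollary 1** (estimation gives control). For each $t$ let $\phi_t$ be a conservative monotone estimate with values in $[0,B]$. If the null $p$-values are $D$-separable, then

$$E\Big[\sup_{t:R(t)\ge h}\{V(t)/R(t)-\phi_t(p^{[h]})\}_+\Big]\le5\eta+2B/h+4(D/h)^{1/2}.$$

Consider any rule that either rejects nothing, or rejects at a data-dependent $t$ with $R(t)\ge h$ and $\phi_t(p^{[h]})\le\alpha$. Its FDR exceeds $\alpha$ by at most this bound.

The hypothesis concerns one fixed threshold at a time, under independence. The conclusion holds at all thresholds together, under dependence, and no martingale property of $\phi_t$ is needed.

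**Corollary 2** (one procedure nearly dominates all others). The procedure $\hat k_{\alpha+5\eta}$ is monotone and has strong control at level $\alpha+7\eta$. For every monotone procedure $k$ with strong control at level $\alpha$, and every $p$ with $k(p^{[h]})\ge h$,

$$k(p^{[h]})\le\hat k_{\alpha+5\eta}(p).$$

If the null $p$-values are $D$-separable, the FDR of $\hat k_a$ is at most $a+4(D/h)^{1/2}$ for $a\ge0$.

Thus one could run every such procedure on $p^{[h]}$ and ask for the largest rejection set of size at least $h$. All these sets lie inside that of one explicit procedure, whose level is larger by at most $7\eta$.

### 2.4. The bounds on procedures are sharp

The order of the excess $7\eta$ cannot be reduced, even by removing the logarithm.

**Theorem 3.** Fix $\alpha\in(0,1)$. There is a $c>0$ such that, for all large $h$ and all sufficiently large $m$ (depending on $h$), there are two monotone procedures $k_1$ and $k_2$ with strong control at level $\alpha$ and the following property. Any procedure that, for $j=1,2$, makes at least $k_j(p^{[h]})$ rejections whenever $k_j(p^{[h]})\ge h$ has FDR at least $\alpha+c\eta$ in some configuration.

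Next we remove the rounding. Let $\tilde R^\circ$ and $\Psi^\circ$ be defined as in equations (2) and (3), with $M$ replaced by

$$M^\circ=m\wedge\inf_{0\le\lambda<1}\frac{W(\lambda)+1}{1-\lambda}.$$

**Theorem 4.** Suppose that a monotone procedure with strong control at level $\alpha$ makes $k\ge2$ rejections at $p$. Then there is a $t$ with

$$\tilde R^\circ(t)\ge k\qquad\text{and}\qquad\Psi^\circ(t)\le4\alpha+4(\log k/k)^{1/2}.$$

For $\alpha<1/4$ the coefficient of $\alpha$ cannot be lowered, even if the last term is replaced by any other sequence tending to 0.

The exact values of the largest $p$-values can therefore be worth a factor of 4 in the level, relative to $\Psi^\circ$, and asymptotically no more.

### 2.5. Weak dependence and the limit $\lambda\to1$

We now use the weak dependence conditions of STS. Assume that, almost surely, for each $t\in[0,1]$,

$$V(t)/m\to\pi_0G_0(t),\qquad R(t)/m\to F(t).\tag{4}$$

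Here $\pi_0>0$, the functions $F$ and $G_0$ are continuous distribution functions that vanish at 0, and $0<G_0(t)\le t$ for $t>0$. For $\alpha\in(0,1)$ put

$$\bar\pi=\inf_{u<1}\frac{1-F(u)}{1-u},\qquad s(t)=\max_{u\le t}\{F(u)-\bar\pi u\},$$

$$t^*=\max\{t\in[0,1]:(1-\alpha)\bar\pi t\le\alpha s(t)\},\qquad\kappa=1\wedge\frac{s(t^*)}{1-\alpha}.$$

Let $p^\lambda$ be $p$ with every entry above $\lambda$ replaced by 1. A rule is *$\lambda$-censored* if it takes the same value at $p$ and $p^\lambda$. The population version of the STS threshold is

$$t_\lambda=\max\Big\{t\in[0,1]:\frac{1-F(\lambda)}{1-\lambda}\,t\le\alpha F(t)\Big\}.$$

**Theorem 5.** Assume condition (4) and fix $\lambda\in(0,1)$. The following statements hold almost surely.

(a) If the $\phi_{m,t}$ are $\lambda$-censored conservative monotone estimates with a common bound $B$, then for each $\delta>0$

$$\liminf_{m\to\infty}\,\inf_{t\ge\delta}\Big\{\phi_{m,t}-\frac{V(t)}{R(t)\vee1}\Big\}\ge0.$$

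(b) If the $k_m$ are $\lambda$-censored monotone procedures with strong control at level $\alpha$, then $\limsup k_m/m\le\kappa$. If $F$ is concave, then also $V_{k_m}\le\alpha k_m+o(m)$.

(c) With $h=\lfloor\sqrt m\rfloor$ and $a=\alpha-4h^{-1/2}$, the procedures $\hat k_a(p^\lambda)$ are of the kind in part (b). Suppose that $t^*$ is a limit of points $t<1$ with $(1-\alpha)\bar\pi t<\alpha s(t)$. Then

$$\lim_{\lambda\to1}\liminf_{m\to\infty}\hat k_a(p^\lambda)/m=\kappa.$$

(d) If $F$ is strictly concave, then $\kappa=\lim_{\lambda\to1}F(t_\lambda)$.

Part (a) extends the simultaneous consistency of STS to all such estimates. By part (b), when $F$ is concave, all such procedures asymptotically control the FDP under weak dependence if they reject a non-vanishing fraction of the hypotheses. Some condition on the number of rejections is needed even for the BH procedure (Gontscharuk and Finner, 2013). Parts (b) and (d) prove the conjecture of STS for censored monotone procedures and strictly concave $F$.

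## 3. Examples

### 3.1. The conjecture fails without concavity

STS assumed only that the alternative distribution $G_1$ exceeds $G_0$ on $(0,1)$. Take $\pi_0=1/2$, $G_0(t)=t$ and $\alpha<1/2$. Let $G_1$ spread mass $3/4$ uniformly on $[0,\varepsilon]$ and mass $1/4$ uniformly on $[1/2,1]$. Then $G_1(t)>t$ on $(0,1)$.

For small $\varepsilon$ the infimum defining $\bar\pi$ is attained at $\varepsilon$, and $s(t)=1-\bar\pi$ for $t\ge\varepsilon$. As $\varepsilon\to0$ we have $\bar\pi\to5/8$, and $F(t)\to3/8+t/2$ on $(0,1/2]$. Hence

$$\kappa\to\frac{3}{8(1-\alpha)},\qquad\sup_\lambda F(t_\lambda)\to\frac{3}{8(1-0.8\alpha)}.$$

The condition of theorem 5(c) holds. For small $\varepsilon$ and $\lambda$ near 1, our procedure therefore rejects a larger limiting fraction than any limit of the STS family.

### 3.2. Monotonicity is needed

Reject everything if the fractional part of $2\sum_ip_i1\{p_i\le1/2\}$ is below $\alpha/2$, and reject nothing otherwise. This rule is symmetric and censored.

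The fractional part is uniform given that some null $p$-value is at most $1/2$. The FDR is therefore at most $(m_0/m)(\alpha/2+2^{-m_0})$, which is at most $\alpha$ for $m\ge1/\alpha$. Yet under the global null hypothesis, where $\kappa=0$, the rule rejects everything with probability tending to $\alpha/2$.

### 3.3. Boundedness is needed

Let $\phi_t=1/3+(1-t)^{-m}1\{R(t)\le2mt\}$, which is monotone. If at most $2mt$ non-null $p$-values lie in $[0,t]$, its expectation exceeds 1. Otherwise $\mathrm{FDR}(t)\le1/3$ by Jensen's inequality. Thus $\phi_t$ is conservative.

Now let $\lfloor2mt\rfloor+1$ of the $p$-values equal $t$ and the rest equal 1. For small $t$ and large $mt$ we have $\phi_t=1/3$, whereas $\Psi(t)$ is close to $1/2$.

## 4. Finite sample proofs

Let $N(u)$ be the number of points in $[0,u]$ among $n$ independent uniform variables. We use the ballot theorem (Daniels, 1945): for $\mu>0$ with $\mu\ge n$,

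$$\Pr\{N(u)<\mu u\text{ for all }u\in(0,1]\}=1-n/\mu,\tag{5}$$

and the probability is the same with a weak inequality. We also use a standard boundary crossing bound.

**Lemma 1.** For $\varepsilon\in(0,1)$ and $b>0$, each of the events

$$\{N(u)\ge nu/(1-\varepsilon)+b\text{ for some }u\},\qquad\{N(u)\le(1-\varepsilon)nu-b\text{ for some }u\}$$

has probability at most $e^{-\varepsilon b}$.

*Proof.* Take $a=1/(1-\varepsilon)$ for the first event and $a=1-\varepsilon$ for the second. Either event can occur only at some $u<1\wedge a^{-1}$. On this range

$$Z(u)=a^{N(u)}\Big(\frac{1-au}{1-u}\Big)^{n-N(u)}$$

is a product of independent non-negative martingales with mean 1.

The quantity $\log Z(u)$ is affine in $N(u)$. Its slope $\log\{a(1-u)/(1-au)\}$ has the sign of $a-1$ and has absolute value at least $|\log a|\ge\varepsilon$. Its value at $N(u)=anu$ is $n$ times a Kullback–Leibler divergence, and so is non-negative. Each event therefore forces $\sup Z\ge e^{\varepsilon b}$, and the maximal inequality applies. □

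The next lemma constructs the unfavourable model. It holds for any $M\in(0,m]$, with $\tilde R$ and $\Psi$ formed from that $M$. Note that

$$\tilde R(t)=\max_{u\le t}\{R(u)+M(t-u)\}$$

is increasing and right continuous, with $\tilde R(1)\ge m$. For $L=1,\ldots,m$ let $\tau_L=\min\{t:\tilde R(t)\ge L\}$.

**Lemma 2.** Fix $p$ and an integer $n$ with $0\le n\le M$. Put $\nu=(1-\eta)n$ and $b=\eta h$. There is a configuration with $n$ true null hypotheses, with $p$-values $y$ and counting processes $V'$ and $R'$, such that the following hold on an event $G$ of probability at least $1-1/h$.

(a) $R'(u)\ge R(u)\wedge\{V'(u)+m-n\}$ for all $u$.

(b) $V'(t)/\{R'(t)\vee1\}\ge(\nu t-b-1)/\tilde R(t)$ whenever $\tilde R(t)>0$.

(c) For each $L$, the $L$ smallest entries of $y$ include at least $\nu\tau_L-b-1$ null $p$-values.

*Proof.* Define

$$S'(u)=(m-n)\wedge\Big\lceil b+\max_{v\le u}\{R(v)-\nu v\}\Big\rceil.$$

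This function is integer valued, non-decreasing and right continuous, and $S'(1)=m-n$. It is therefore the counting function of $m-n$ constants, which we take as the non-null $p$-values.

Let $G$ be the event that $V'(u)\ge\nu u-b$ for all $u$. By lemma 1 it fails with probability at most $e^{-\eta^2h}=1/h$. Part (a) follows from $R'=V'+S'$.

Since $\nu\le M$, for $u\le t$ we have

$$S'(u)\le b+1+\max_{v\le u}\{R(v)+\nu(t-v)\}-\nu t\le b+1+\tilde R(t)-\nu t.\tag{6}$$

Part (b) is trivial if $\nu t\le b$. Otherwise, on $G$,

$$\frac{V'(t)}{V'(t)+S'(t)}\ge\frac{\nu t-b}{\nu t-b+S'(t)}\ge\frac{\nu t-b}{\tilde R(t)+1}\ge\frac{\nu t-b-1}{\tilde R(t)}.$$

For part (c), we may assume that $\tau_L>0$. Let $u$ be the $L$th smallest entry of $y$. If $u\ge\tau_L$, the $L$ smallest entries include at least $V'(u-)\ge\nu\tau_L-b$ null values. If $u<\tau_L$, apply inequality (6) with $u\le t<\tau_L$, so that $\tilde R(t)<L$, and let $t\uparrow\tau_L$. This gives $S'(u)\le b+1+L-\nu\tau_L$. At most $S'(u)$ of the $L$ smallest entries are non-null, which proves the claim. □

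### 4.1. Proof of theorem 1

Both parts are trivial if $5\eta\ge1$; in part (b) take $t=1$. Otherwise $h>100$, and so $4/h\le\eta$.

Apply lemma 2 with $n=\lfloor(1-\eta)^2M\rfloor$. Since $M\ge h$,

$$\nu/M\ge1-3\eta-1/h.\tag{7}$$

Apply lemma 1 to the reflected null values $1-y_i$. On an event $H$ of probability at least $1-1/h$, for all $u<1$,

$$n-V'(u)\le(1-\eta)M(1-u)+\eta h\le W(u)\vee h.$$

The second inequality holds because both $M(1-u)$ and $h$ are at most $W(u)\vee h$.

On $G\cap H$, lemma 2(a) now gives $R'(u)\ge R(u)\wedge(m-h)$ for all $u<1$. The right-hand side is the counting function of $p^{[h]}$. Hence

$$\text{on }G\cap H,\text{ each order statistic of }y\text{ is at most the corresponding one of }p^{[h]}.\tag{8}$$

For part (a), lemma 2(b), inequality (7) and $\tilde R(t)\ge h$ show that the FDP at $t$ is at least $\Psi(t)-4\eta-2/h$ on $G$. In this configuration, therefore,

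$$\mathrm{FDR}(t)\ge\Psi(t)-4\eta-3/h.$$

By statement (8), symmetry and monotonicity,

$$E[\phi_t(y)]\le\phi_t(p^{[h]})+2B/h.$$

Since $\phi_t$ is conservative, part (a) follows.

For part (b), let $Q$ be the minimum of $\Psi(\tau_L)$ over $k(p^{[h]})\le L\le m$. On $G\cap H$, statement (8) gives $L=k(y)\ge k(p^{[h]})\ge h$. We have $M\tau_L/L\ge\Psi(\tau_L)\ge Q$. By lemma 2(c), the FDP of the procedure at $y$ is at least

$$\frac{\nu\tau_L-b-1}{L}\ge\frac{\nu}{M}\,Q-\eta-\frac1h\ge Q-4\eta-\frac2h.$$

Since $\Pr(G\cap H)\ge1-2/h$, strong control gives

$$\alpha\ge Q-4\eta-4/h\ge Q-5\eta.$$

Take $t=\tau_L$ for a minimizing $L$. □

### 4.2. Proof of theorem 2

We may assume that $\varepsilon=(D/h)^{1/2}<1$. Define the non-negative variables

$$\Delta_1=\sup_u\Big\{V(u)-\frac{m_0u}{1-\varepsilon}\Big\},\qquad\Delta_2=\sup_u\big[(1-\varepsilon)m_0(1-u)-\{m_0-V(u)\}\big].$$

Each is at most the sum of the corresponding variables for the $D$ classes. Within a class we can couple the $p$-values with smaller, independent uniform variables, which can only increase both suprema. Integrating the bound of lemma 1, applied to the reflected variables for $\Delta_2$, gives $E[\Delta_j]\le D/\varepsilon$ for $j=1,2$.

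For every $\lambda<1$,

$$(1+\Delta_2/h)\{W(\lambda)\vee h\}\ge W(\lambda)+\Delta_2\ge(1-\varepsilon)m_0(1-\lambda).$$

Put $\theta=(1-\varepsilon)^2/(1+\Delta_2/h)$. It follows that $\theta m_0/(1-\varepsilon)\le M$, and hence $\theta V(u)\le Mu+\Delta_1$ for all $u$.

Let $(t,k)$ be as in the theorem, and let $u\le t$ attain the maximum in $\hat S(t)$. Since $k\ge R(u)$, we have $V_k\le V(u)+k-R(u)$. Therefore

$$\theta V_k\le k-\hat S(t)+\Delta_1.$$

Now $1-\theta\le2\varepsilon+\Delta_2/h$. Also $1-\hat S(t)/k\le\Psi(t)$, because $k\le\tilde R(t)$. Using $V_k\le k$ and $k\ge h$, we obtain

$$V_k/k\le\Psi(t)+2\varepsilon+(\Delta_1+\Delta_2)/h.$$

The last two terms do not depend on $(t,k)$. Their expectation is at most $2\varepsilon+2D/(\varepsilon h)=4(D/h)^{1/2}$. □

### 4.3. Proof of corollaries 1 and 2

Corollary 1 combines theorem 1(a) with the case $k=R(t)$ of theorem 2.

In corollary 2, the domination is theorem 1(b). The FDR bound for $\hat k_a$ is theorem 2 with $t=\hat t_a$ and $k=\hat k_a$. The level $\alpha+7\eta$ follows because $4h^{-1/2}\le2\eta$ whenever $7\eta<1$.

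It remains to check monotonicity, for which we may assume that $a<1$. The inequality $\Psi(t)\le a$ is equivalent to

$$(1-a)Mt\le a\hat S(t).$$

Since $\hat S$ is non-decreasing and right continuous, a largest solution $\hat t_a$ exists, and equality holds there unless $\hat t_a=1$. Consequently

$$m\wedge\lfloor\tilde R(\hat t_a)\rfloor=m\wedge\lfloor\hat S(\hat t_a)/(1-a)\rfloor.\tag{9}$$

Lowering a $p$-value cannot raise $M$ or lower $\hat S$, so it cannot lower $\hat t_a$ or expression (9). □

### 4.4. Proof of theorem 3

Let $k_1$ be the BH procedure. Put $d_v=\frac12(v\log v)^{1/2}$, and let $v$ be the largest integer such that

$$v-d_v+1\le\alpha(h+v).$$

Write $d=d_v$. Then $v\sim\alpha h/(1-\alpha)$ as $h\to\infty$, and maximality gives $v>\alpha(h+v)+d-2$. Hence there is a $c_1>0$, depending only on $\alpha$, such that for large $h$

$$v/(h+v)\ge\alpha+2c_1\eta.\tag{10}$$

Put $n=m-h$ and $t=v/n$. Let $k_2=h+v$ if

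$$R(0)\ge h,\qquad R(t/2)\ge h+v/2,\qquad R(t)\ge h+v,$$

and let $k_2=0$ otherwise. This procedure is monotone.

*Strong control of $k_2$.* It suffices to bound the expected number of false rejections by $v-d+1$. Almost surely nothing is rejected unless $h$ non-null values equal 0, so we may assume that $m_0\le n$. Let $j$ be the number of non-null values in $[0,t/2]$.

Suppose that $j\ge h+d$. When the procedure rejects, either it rejects all values in $[0,t/2]$ or it rejects only such values. The number of false rejections is thus at most $(v-d)\vee V(t/2)$. The variable $V(t/2)$ has mean and variance at most $v/2$, and $d\le v/4$ for large $h$. The inequality $(x-z)_+\le(x-\mu)^2/\{4(z-\mu)\}$, valid for $z>\mu$, bounds the expectation by $v-d+1/2$.

Suppose that $j<h+d$. A rejection then requires $V(t/2)>v/2-d$, and there are at most $V(t)$ false rejections. The expectation of $V(t)1\{V(t/2)>v/2-d\}$ is largest when $m_0=n$. As $m\to\infty$, the counts $V(t/2)$ and $V(t)-V(t/2)$ then converge to independent copies of a Poisson variable $X$ with mean $v/2$. The upper limit of the expectation is therefore at most

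$$v-(v/2)\Pr(X\le v/2-d).$$

By Stirling's formula, $\Pr(X\le v/2-d)=v^{-1/4+o(1)}$. For large $h$ the displayed bound is below $v-d$, as required.

*The cost of domination.* Consider the configuration with $h$ zeros and $n$ true null hypotheses. With probability tending to 1 as $m\to\infty$, rounding changes neither $k_1$ nor $k_2$. Any $K\ge h$ rejections have FDP at least $1-h/K$.

The BH procedure has $k_1\ge h$ and FDP equal to $1-h/k_1$, with expectation $\alpha n/m$. Apply lemma 1 with $\varepsilon=h^{-1/2}$ and $b=3h^{1/2}$, at $u=\alpha k_1/m$. For large $h$, with probability at least $0.95$, this FDP is at most $\alpha+5h^{-1/2}\le\alpha+c_1\eta$.

The event $k_2=h+v$ has limiting probability at least $\Pr(X\ge v/2)^2$, which exceeds $0.2$ for large $h$. By inequality (10), with probability at least $0.15$,

$$1-h/(k_1\vee k_2)\ge1-h/k_1+c_1\eta.$$

A dominating procedure therefore has FDR at least $\alpha n/m+0.15c_1\eta-o(1)$ as $m\to\infty$. Take $c=c_1/10$. □

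### 4.5. Proof of theorem 4

Take $h=k$. We may assume that $4\eta<1$, so that $6/k\le\eta$. Apply lemma 2 with $M=M^\circ$ and $n=\lfloor M^\circ/2\rfloor$.

By equation (5), with probability at least $1/2$,

$$n-V'(u)<M^\circ(1-u)\le W(u)+1\qquad\text{for all }u<1.$$

The counts are integers, so $n-V'(u)\le W(u)$. On the intersection of this event with $G$, lemma 2(a) gives $R'\ge R$, and the procedure makes at least $k$ rejections at $y$.

Let $Q$ be the minimum of $\Psi^\circ(\tau_L)$ over $k\le L\le m$. Since $\nu\ge(1-\eta)M^\circ/2-1$, lemma 2(c) shows that on this intersection the FDP is at least $Q/2-3\eta/2-2/k$. Hence

$$\alpha\ge\Big(\frac12-\frac1k\Big)\Big(\frac Q2-\frac{3\eta}2-\frac2k\Big)\ge\frac Q4-\frac{3\eta}4-\frac3{2k}.$$

It follows that $Q\le4\alpha+4\eta$.

For sharpness, fix $a\in(0,4\alpha)$ and let $m=k^2$. Put

$$p_j=a(j-1)/m\quad(j\le k),\qquad p_j=(j-1)/m\quad(j>k).$$

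Consider the monotone procedure that makes $k$ rejections if the $j$th order statistic is at most $p_j$ for every $j$, and none otherwise.

In a configuration with $n$ true null hypotheses, rejection requires the $i$th largest null value to be at most $1-i/m$ for each $i$. By equation (5) this has probability $1-n/m$. There are at most $V(p_k)$ false rejections, and $V(p_k)$ has mean at most $akn/m$ and variance at most $k$. The FDR is therefore at most

$$a\,\frac nm\Big(1-\frac nm\Big)+k^{-1/2}\le\frac a4+k^{-1/2},$$

which is below $\alpha$ for large $k$.

At $p$ itself the procedure makes $k$ rejections, and $M^\circ\ge m-k$. Evaluating $j-M^\circ p_j$ for $j\le k$ and for $j>k$ shows that the corresponding $\hat S(t)$ is at most $\{(1-a)k+2\}\vee(1+kt)$. If $\tilde R^\circ(t)\ge k$, then, using also $\tilde R^\circ(t)\ge(m-k)t$,

$$1-\Psi^\circ(t)\le\Big(1-a+\frac2k\Big)\vee\Big(\frac1k+\frac1{k-1}\Big).$$

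Thus $\Psi^\circ(t)\ge a-2/k$ for all such $t$ when $k$ is large. Since $a$ can be arbitrarily close to $4\alpha$, the proof is complete. □

## 5. Large sample proofs

We prove theorem 5. The limits in condition (4) are continuous and the processes are monotone, so almost surely the convergence is uniform. The function $F-\pi_0G_0$ is non-decreasing. Hence $1-F(u)\ge\pi_0(1-u)$, and $\bar\pi\ge\pi_0>0$.

Take $h=\lfloor\sqrt m\rfloor$. Eventually $W(\lambda)\ge h$, so that rounding leaves $p^\lambda$ unchanged. We apply theorem 1 to $p^\lambda$, and compute $M$, $\hat S$, $\tilde R$ and $\Psi$ from this vector. Then

$$\frac Mm\to\pi_\lambda:=\min_{u\le\lambda}\frac{1-F(u)}{1-u}\ge\bar\pi,\qquad\frac{\hat S(t)}m\le s(t)+o(1)\quad\text{uniformly in }t.\tag{11}$$

### 5.1. Proof of part (a)

Eventually $\tilde R(\delta)\ge M\delta\ge h$. Theorem 1(a) and expression (11) give, uniformly in $t\ge\delta$,

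$$\phi_{m,t}\ge\frac{\bar\pi t}{\bar\pi t+s(t)}-o(1).$$

For $u\le t$,

$$F(t)-\pi_0G_0(t)\ge F(u)-\pi_0G_0(u)\ge F(u)-\bar\pi u.$$

Thus $F(t)-\pi_0G_0(t)\ge s(t)$, whereas $\pi_0G_0(t)\le\bar\pi t$. It follows that

$$\frac{\pi_0G_0(t)}{F(t)}\le\frac{\bar\pi t}{\bar\pi t+s(t)}.$$

The left-hand side is the uniform limit of $V(t)/\{R(t)\vee1\}$ on $[\delta,1]$. □

### 5.2. Proof of part (b)

We need only consider those $m$ for which $k_m\ge h$. Put $\alpha_m=\alpha+5\eta$, which tends to $\alpha$. Theorem 1(b) supplies points $u_m$ with

$$(1-\alpha_m)Mu_m\le\alpha_m\hat S(u_m),\qquad k_m\le\hat S(u_m)/(1-\alpha_m).$$

By expression (11), every limit point $u$ of the $u_m$ satisfies $(1-\alpha)\bar\pi u\le\alpha s(u)$, so $u\le t^*$. Since $s$ is continuous and non-decreasing, $\limsup k_m/m\le\kappa$.

If $F$ is concave, then $\bar\pi=F'(1-)$ and $s(t)=F(t)-\bar\pi t$. Consequently

$$t^*=\max\{t:\bar\pi t\le\alpha F(t)\},\qquad\kappa=F(t^*).\tag{12}$$

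The function $F$ is strictly increasing, so the largest rejected $p$-value has upper limit at most $t^*$. For $t\le t^*$, concavity gives $\pi_0G_0(t)\le\bar\pi t\le\alpha F(t)$. Uniform convergence now yields $V_{k_m}\le\alpha k_m+o(m)$. □

### 5.3. Proof of parts (c) and (d)

In any configuration the censored null $p$-values are independent and stochastically at least uniform. The proof of theorem 2 does not depend on how ties are broken. Hence $\hat k_a(p^\lambda)$ has strong control at level $\alpha$. It is monotone by Section 4.3, and it is $\lambda$-censored.

For fixed $t\le\lambda$,

$$\hat S(t)/m\to s_\lambda(t):=\max_{u\le t}\{F(u)-\pi_\lambda u\}.$$

As $\lambda\to1$, we have $\pi_\lambda\to\bar\pi$ and $s_\lambda(t)\to s(t)$. Take $t<1$ with $(1-\alpha)\bar\pi t<\alpha s(t)$. For $\lambda$ close to 1, eventually $\hat t_a\ge t$, and equation (9) gives

$$\liminf_{m\to\infty}\hat k_a(p^\lambda)/m\ge1\wedge\frac{s_\lambda(t)}{1-\alpha}.$$

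Letting $\lambda\to1$ and then $t\to t^*$, and using part (b), proves part (c).

If $F$ is strictly concave, then $F(t)/t$ is strictly decreasing, and $\{1-F(\lambda)\}/(1-\lambda)$ decreases to $\bar\pi$. By equation (12), $t_\lambda\uparrow t^*$ and $F(t_\lambda)\to\kappa$. This proves part (d). □

## 6. Discussion

The agreement between estimation and control that STS found is a general property of symmetric monotone rules, under the boundedness, rounding and sample size conditions of theorem 1. Either requirement forces a rule to respect the statistic $\Psi$ on each data set, and $\Psi$ is nearly conservative at all thresholds with at least $h$ rejections. In this setting the only first-order improvements of estimate (1) are to minimize over $\lambda$ and to replace $R(t)$ by $\tilde R(t)$. Allowing dependence in blocks of size $o(h)$ costs nothing to first order.

The numerical constants in theorems 1 and 2 have not been optimized, and at conventional levels they require a very large $h$. Those theorems identify the limit of what is possible, and they do not recommend $\hat k_a$ for moderate numbers of discoveries. The leading constant in the excess level, which lies between the $c$ of theorem 3 and 7, remains to be found. Our results do not cover rules that use covariates, or non-monotone rules such as the bootstrap choice of $\lambda$ in STS.
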